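# Entrainment of Lur'e Systems to Band-Limited Inputs of Arbitrary Amplitude: Sufficient Conditions and Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear Bode diagram takes a supremum over all input amplitudes, so it needs a periodic steady state at every amplitude. This is usually secured by contraction. We show that at low frequency, stability under constant inputs can suffice. We consider finite-dimensional Lur'e systems with a stable, strictly proper linear loop and Lipschitz static nonlinearities. They are assumed to be exponentially stable, uniformly over constant offsets at the nonlinearity inputs, as Zames-Falb multipliers can certify. If the nonlinearity has a scalar argument and a regulated slope, as a saturation does, then the system entrains to every periodic input below a fixed bandwidth, whatever its amplitude or number of tones. The same holds for any number of scalar $C^1$ nonlinearities that each approach two parallel asymptotes in value and slope. For non-parallel asymptotes, it holds at small bandwidth $\omega$ up to amplitude $e^{c/\omega}$, and this order is sharp. Entrainment can fail at arbitrarily small bandwidth for a loop with three rectifiers, and for a controlled pendulum.

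**Index Terms:** Entrainment, Lur'e systems, nonlinear Bode diagrams, Zames-Falb multipliers, band-limited signals.

## I. Introduction

A stable *Linear Time-Invariant* (LTI) system has a Bode diagram because each periodic input produces one attracting response of the same period. For a nonlinear system this property, called *entrainment*, has to be proved.

Krebbekx, Tóth and Das [1] define a nonlinear Bode diagram through worst-case steady-state gains on spaces of periodic inputs. One of these, the *subharmonic* space, restricts the bandwidth of the input but not its amplitude. They bound the gains using *Integral Quadratic Constraints* (IQCs) [2], including *Zames-Falb* (ZF) multipliers [3]. The existence of the steady state is a separate assumption, to be verified by convergence or contraction theory [4], [5].

That assumption is more demanding than the multiplier test. ZF multipliers can certify stability under every constant input [6], but not incremental stability [7]. Loops that pass the test can respond to periodic forcing with several attractors or with subharmonics [6], [8]; see also [9]. Altshuller's multipliers [10] certify entrainment for a given period, but they exist for all periods only if the circle criterion applies [6].

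The theory of slowly varying inputs [11], [12] does start from stability under constant inputs. However, it needs smooth dynamics and a small input *derivative*. At frequency $\omega$ it covers amplitudes of order $1/\omega$, so it does not establish a single point of the Bode diagram.

This paper asks whether small *bandwidth* can replace a small derivative. A band-limited signal can move arbitrarily fast, and can imitate any waveform on any finite interval. Nevertheless, at most times it moves slowly relative to its own distance from a given level. We use this fact to obtain entrainment with no amplitude restriction and no incremental stability assumption.

All results concern the loops of Section II-C, assumed exponentially stable uniformly over constant offsets (Definition 2). The contributions are:

- *One nonlinear signal* (Section III). If the slope of the nonlinearity is regulated, the loop entrains to all periodic inputs below a fixed bandwidth. For a saturation reached by constant inputs, such a bandwidth exists if and only if the loop entrains to constants.
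- *Several nonlinear signals* (Section IV). For scalar $C^1$ nonlinearities with asymptotes, all amplitudes are admissible if each pair of asymptotes is parallel. Otherwise, amplitudes up to $e^{c/\omega}$ are admissible. Rectifier networks entrain for all but an exponentially small fraction of biases. Where every input below a bandwidth is covered, the low-frequency Bode diagram exists and we identify its limit.
- *Obstructions* (Section V). The order $e^{c/\omega}$ is sharp, exceptional biases occur, and the condition on the slope cannot be omitted.

Section II contains the preliminaries and Section VI the conclusions.

## II. Preliminaries

### A. Notation and Conventions

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $j^2=-1$, and $\operatorname{sgn}0:=+1$. The notation $X\lesssim Y$ means that $X$ is at most $Y$ times a constant that depends on the system, but not on the input or initial state. A $T$-periodic set $E\subset\mathbb R$ has density $\operatorname{dens}E:=\operatorname{meas}(E\cap[0,T])/T$.

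### B. Signals

Let $\mathcal B_\omega$ be the set of real, possibly vector-valued, periodic trigonometric polynomials with all frequencies in $[-\omega,\omega]$. The period, mean and amplitude are arbitrary. The subharmonic space of [1] consists of the zero-mean elements with a period $2\pi M/\omega$, where $M$ is a positive integer.

A nonconstant scalar $p\in\mathcal B_\omega$ of period $T$ has degree at most $\omega T/2\pi$. Therefore
$$p\text{ takes each value at most }\omega T/\pi\text{ times per period.}\tag{1}$$

### C. Systems

We consider the linear fractional representation
$$\dot x=Ax+B\Phi(z_{\rm d})+B_{\rm w}w,\qquad z_{\rm d}=Cx+D_{\rm w}w.\tag{2}$$
Here $A$ is Hurwitz, and $\Phi:\mathbb R^k\to\mathbb R^m$ is globally Lipschitz with $\Phi(0)=0$. The performance output $z$ is a linear function of $(x,\Phi(z_{\rm d}),w)$. Put $G(s)=C(sI-A)^{-1}B$ and $P_{\rm dw}(s)=C(sI-A)^{-1}B_{\rm w}+D_{\rm w}$.

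For $w\in\mathcal B_\omega$, subtract from $x$ the periodic solution of $\dot x=Ax+B_{\rm w}w$. This gives
$$\dot x=Ax+B\Phi(Cx+v),\tag{3}$$
where $v\in\mathcal B_\omega$ is the steady-state response of $P_{\rm dw}$ to $w$, and $\|v\|_\infty\lesssim\|w\|_\infty$.

**Definition 1.** The system *entrains* to a $T$-periodic input, at rate $\lambda'>0$, if it has a $T$-periodic solution $\tilde x$ with the following property. For every $R$ there is a $K'$ such that
$$|x(t)-\tilde x(t)|\le K'e^{-\lambda't}|x(0)-\tilde x(0)|\quad\text{whenever }|x(0)|\le R,\ t\ge0 .$$
The constant $K'$ may depend on the input.

Entrainment implies the period-preserving property of [1] for that input. It is stronger, because it covers all initial states. The counterexamples in Section V refer to Definition 1.

### D. Constant Inputs and Integral Quadratic Constraints

For $c\in\mathbb R^k$, let
$$\Phi_c(u):=\Phi(c+u)-\Phi(c),\qquad f_c(\xi):=A\xi+B\Phi_c(C\xi).$$
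All $f_c$ have Lipschitz constant at most $L:=|A|+|B||C|\operatorname{Lip}\Phi$.

**Definition 2.** The system is *frozen-stable* if there are $K>1$ and $\lambda>0$ such that, for every $c$, every solution of $\dot\xi=f_c(\xi)$ satisfies $|\xi(t)|\le Ke^{-\lambda t}|\xi(0)|$ for $t\ge0$.

The next proposition is a state-space form of the argument in [6, Thm. 5].

**Proposition 1.** Let $\Pi$ be a bounded multiplier whose IQC is satisfied by $\tau\Phi_c$ for all $\tau\in[0,1]$ and all $c$. If
$$\begin{bmatrix}G\\ I\end{bmatrix}^*\Pi\begin{bmatrix}G\\ I\end{bmatrix}\le-\epsilon I$$
on the imaginary axis for some $\epsilon>0$, then the system is frozen-stable.

*Proof.* The IQC theorem [2] bounds the $L_2$-gain of the loop formed by $G$ and $\Phi_c$, independently of $c$. The initial state acts as the input $Ce^{At}\xi(0)$. Hence $Y(t):=\int_t^\infty|\xi|^2$ satisfies $Y(t)\lesssim|\xi(t)|^2=-\dot Y(t)$, so $Y$ decays at a uniform exponential rate. Finally, $Y(t)\ge|\xi(t)|^2/(2L)$, because $|\dot\xi|\le L|\xi|$. ∎

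Shifting preserves slope bounds. The proposition therefore applies to diagonal nonlinearities whose slope intervals contain zero, with ZF multipliers that do not use oddness.

**Lemma 1.** Let the system be frozen-stable and put $\mu:=\lambda/4$.

(a) There is a $K_1$ such that, if $\dot\xi=f_c(\xi)+d$ with $|d(t)|\le(\mu/K_1)|\xi(t)|+b(t)$, then for $t\ge t_0$,
$$|\xi(t)|\le K_1e^{-\mu(t-t_0)}|\xi(t_0)|+K_1\int_{t_0}^te^{-\mu(t-s)}b(s)\,ds .$$

(b) The map $V(c):=c+CA^{-1}B\Phi(c)$ is a bi-Lipschitz bijection of $\mathbb R^k$. For constant $v$ and $c=V^{-1}(v)$, system (3) has the equilibrium $x_*(v)=-A^{-1}B\Phi(c)$, at which $z_{\rm d}=c$.

*Proof.* (a) Let $\psi_t$ be the flow of $f_c$ and define $W(\xi):=\sup_{t\ge0}e^{\lambda t/2}|\psi_t(\xi)|$. The supremum is attained in $[0,t_*]$, where $t_*=(2/\lambda)\ln K$. Thus $W$ has Lipschitz constant $K_1:=e^{(L+\lambda/2)t_*}$, and $|\xi|\le W(\xi)\le K_1|\xi|$. Since $W\circ\psi_t\le e^{-\lambda t/2}W$, the perturbed solution satisfies
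$$\dot W\le-2\mu W+K_1|d|\le-\mu W+K_1b$$
almost everywhere.

(b) Substitution shows that $x_c:=-A^{-1}B\Phi(c)$ is an equilibrium for $v=V(c)$. The constant $x_{c'}-x_c$ solves $\dot\xi=f_c(\xi)+d$ with $|d|\lesssim|V(c)-V(c')|$. By (a), $|x_c-x_{c'}|\lesssim|V(c)-V(c')|$, and hence $|c-c'|\lesssim|V(c)-V(c')|$. So $V$ is injective with closed range, and it is onto by invariance of domain. ∎

The proof of (a) applies to any Lipschitz vector field whose origin is globally exponentially stable. Now fix $t$, and regard $v(s)-v(t)$ as a perturbation of the constant input $v(t)$. Part (a) gives
$$|x(t)-x_*(v(t))|\lesssim e^{-\mu t}|x(0)-x_*(v(t))|+\int_0^\infty e^{-\mu s}|v(t-s)-v(t)|\,ds.\tag{4}$$

## III. The Entrainment Bandwidth

We first prove a scale-free property of band-limited signals, and then combine it with a dwell-time criterion.

### A. Relative Variation of Band-Limited Signals

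**Lemma 2.** Let $p\in\mathcal B_\omega$ be scalar with period $T$, and let $\alpha>0$. There is a $T$-periodic set $E$ with $\operatorname{dens}E\le17\omega/\alpha$ such that
$$|p(t+s)-p(t)|\le3\,(e^{\alpha|s|}-1)\,|p(t)|\qquad\text{for all }t\notin E,\ s\in\mathbb R.\tag{5}$$

*Proof.* Assume that $p$ has degree $M\ge1$, and put $\nu=2\pi/T$, so that $M\nu\le\omega$. Factor
$$p(\zeta)=p_0\prod_{i=1}^{2M}\sin\frac{\nu(\zeta-\zeta_i)}2 .$$
Let $q$ be the same product with each $\zeta_i$ replaced by $\operatorname{Re}\zeta_i-j|\operatorname{Im}\zeta_i|$. Since $|\sin(x+jy)|^2=\sin^2x+\sinh^2y$, we have $|q|=|p|$ on $\mathbb R$, and
$$|p(x+jy')|\le|q(x+jy)|\quad\text{for }|y'|\le y.\tag{6}$$

On the upper half-plane, $F:=jq'/q$ is a sum of $2M$ terms $(j\nu/2)\cot(\cdot)$. Each has positive real part and tends to $\nu/2$ at $j\infty$. Put $b=\alpha/e$ and
$$h:=\operatorname{Re}\frac{F}{F+b}=\frac12+\frac{|F|^2-b^2}{2|F+b|^2}.$$
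This function is harmonic and $T$-periodic, with values in $(0,1)$. Its boundary values have mean $M\nu/(M\nu+b)\le\omega/b$.

Let $E$ be the set of $t$ such that $|F(t+jy)|>b$ for some $y>0$. A Poisson integral is dominated by the Hardy-Littlewood maximal function of its boundary values [13, Ch. I]. That maximal function therefore exceeds $1/2$ on $E$. The weak-type inequality, with constant $3$, gives $\operatorname{dens}E\le6\omega/b\le17\omega/\alpha$.

Now let $t\notin E$, and let $\zeta=s+jy'$ have modulus $y>0$. The Schwarz-Pick inequality gives $|F'|\le|F|/y$ at height $y$, so $|F(t+x+jy)|\le be^{|x|/y}$. Integrate $q'/q$ from $t$ to $t+jy$, and then to $t+s+jy$. Together with (6), this yields
$$|p(t+\zeta)|\le|p(t)|\,e^{by+(e-1)by}=|p(t)|\,e^{\alpha|\zeta|}.$$
Cauchy's estimate on a circle of radius $1/\alpha$ gives $|\dot p(t+s)|\le3\alpha e^{\alpha|s|}|p(t)|$. Integration proves (5). ∎

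Lemma 2 is a maximal form of the classical weak-type estimates for logarithmic derivatives and conjugate functions [13], [14]. Its constants involve neither the amplitude nor the period. For $\alpha\le\mu/2$ and $t\notin E$, it implies
$$\int_0^\infty e^{-\mu s}|p(t-s)-p(t)|\,ds\le\frac{6\alpha}{\mu^2}|p(t)|.\tag{7}$$

### B. A Criterion for Entrainment

For a frozen-stable system, let $\mathcal J$ be the set of matrices $J$ with $|J|\le L$ and $|e^{Jt}|\le Ke^{-\lambda t}$ for $t\ge0$. If $\Phi$ is differentiable at $c$, then $A+B\Phi'(c)C\in\mathcal J$, as one sees by letting $r\to0$ in $f_c(r\xi)/r$. Put
$$\epsilon_0:=\frac{\lambda}{8K},\qquad d_0:=\frac{\lambda}{16KL}.$$
The next lemma is the average dwell-time argument of [15], [16].

**Lemma 3.** Let $v$ be $T$-periodic. Let $J(t)\in\mathcal J$ be $T$-periodic and piecewise constant, with at most $\lambda T/(4\ln K)$ switches per period. Let $E$ be $T$-periodic with $\operatorname{dens}E\le d_0$.

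Suppose that for every $R$ there is a $t_R$ such that the difference $\delta$ of any two solutions starting in the ball of radius $R$ satisfies
$$|\dot\delta-J(t)\delta|\le\epsilon_0|\delta|\qquad\text{for }t\ge t_R,\ t\notin E.\tag{8}$$
Then the system entrains to $v$ at rate $\lambda/2$.

*Proof.* The norm $|\delta|_J:=\sup_{s\ge0}e^{\lambda s}|e^{Js}\delta|$ lies between $|\delta|$ and $K|\delta|$. Between switches, its derivative is at most $-\lambda|\delta|_J+K|\dot\delta-J\delta|$. A switch multiplies it by at most $K$. Moreover, $|\dot\delta-J\delta|\le2L|\delta|$ at all times.

Over any period after $t_R$, the logarithm of $|\delta|_{J(t)}$ therefore changes by at most
$$T(-\lambda+K\epsilon_0+2KLd_0+\lambda/4)=-\lambda T/2 .$$
Hence $|\delta(t)|\le K'e^{-\lambda t/2}|\delta(0)|$. Applied to $x(t)$ and $x(t+T)$, this shows that $x(nT)$ is a Cauchy sequence. Its limit is the initial state of a periodic solution. ∎

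### C. Systems with One Nonlinear Signal

**Definition 3.** A Lipschitz map $\Phi:\mathbb R\to\mathbb R^m$ has a *regulated slope* if, for every $\epsilon>0$, finitely many points divide $\mathbb R$ into open intervals on each of which $\Phi'$, where it exists, varies by at most $\epsilon$. Let $N(\epsilon)\ge1$ be the number of points used.

This class contains saturations, dead zones and rectifiers. It also contains all Lipschitz maps whose slope has bounded variation, and all $C^1$ maps whose slope has finite limits at $\pm\infty$.

**Theorem 1.** Let (2) be frozen-stable with $k=1$, and let $\Phi$ have a regulated slope. Then there is an $\omega_\star>0$ such that the system entrains, at rate $\lambda/2$, to every $w\in\mathcal B_{\omega_\star}$.

One can take $\omega_\star=c_\star/N(\epsilon)$, where $c_\star,\epsilon>0$ depend only on $A,B,C,K,\lambda$ and $\operatorname{Lip}\Phi$.

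*Proof.* Constant $v$ is covered by Definition 2 and Lemma 1(b), so let $v\in\mathcal B_\omega$ be nonconstant. Choose $\epsilon$ with $|B||C|\epsilon\le\epsilon_0$. Let $c_1,\dots,c_N$ be the corresponding points, and set
$$v_i:=V(c_i),\qquad z_*(t):=V^{-1}(v(t)),\qquad \rho(t):=\min_i|v(t)-v_i| .$$
Pick a differentiability point $c_I$ of $\Phi$ in each interval $I$ of the partition. Put $J(t):=A+B\Phi'(c_I)C$ when $z_*(t)\in I$. By (1), $J$ switches at most $N\omega T/\pi$ times per period.

Apply Lemma 2 to each $v-v_i$, and let $E$ be the union of the exceptional sets. Then $\operatorname{dens}E\le17N\omega/\alpha$. Since $v$ is nonconstant, (5) with $|s|\le T$ shows that $\inf_{t\notin E}\rho(t)>0$.

For $\alpha\le\mu/2$ and $t\notin E$, estimates (4) and (7) give
$$|z_{\rm d}(t)-z_*(t)|\lesssim\alpha\rho(t)+o(1).$$
The last term tends to zero as $t\to\infty$, uniformly over bounded sets of initial states. On the other hand,
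$$\min_i|z_*(t)-c_i|\ge\rho(t)/\operatorname{Lip}V .$$
Fix $\alpha$ small enough, independently of $v$ and $N$. Then $z_{\rm d}(t)$ lies in the same interval as $z_*(t)$ for all large $t\notin E$. This applies to both solutions in Lemma 3, so (8) holds.

The other conditions of that lemma hold as soon as
$$N\omega\le c_\star:=\min\Big\{\frac{\alpha d_0}{17},\ \frac{\pi\lambda}{4\ln K}\Big\}.\qquad∎$$

For saturations, the uniformity in Definition 2 is automatic. This gives a necessary and sufficient condition.

**Corollary 1.** Let $k=1$ and $P_{\rm dw}(0)\ne0$. Let $\Phi$ be bounded and piecewise linear, with finitely many pieces. Then (2) entrains to all of $\mathcal B_\omega$ for some $\omega>0$ if and only if it entrains to every constant input.

*Proof.* Constants belong to $\mathcal B_\omega$, which proves necessity. Conversely, every constant $v$ occurs, so the origin of every $f_c$ is globally attractive and locally exponentially stable. Frozen stability follows if there is a $t_1$ such that every solution of every $f_c$ halves its norm at some time in $[0,t_1]$.

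Suppose not. Then there are $c_i$ and solutions $\xi_i$ with $|\xi_i(t)|>r_i/2$ on $[0,i]$, where $r_i=|\xi_i(0)|$. Along a subsequence, $\Phi_{c_i}(r_i\,\cdot)/r_i$ converges locally uniformly to a map $\Psi$. Also, $\xi_i/r_i$ converges to a solution of $\dot\xi=A\xi+B\Psi(C\xi)$ that does not tend to zero. After passing to a further subsequence, one of three cases holds.

1. $r_i\to\infty$ or $|c_i|\to\infty$. Then $\Psi=0$, and $A$ is Hurwitz.
2. $r_i\to r>0$ and $c_i\to c$. Then the limit system is a rescaling of $f_c$.
3. $r_i\to0$ and $c_i\to c$. Let $\Phi^\circ$ be the positively homogeneous map that agrees with $\Phi_c$ near zero, and let $\gamma=\lim(c_i-c)/r_i\in[-\infty,\infty]$.
   - If $\gamma$ is infinite, the limit system is linear and agrees near zero with some $f_{c'}$.
   - Otherwise $\Psi=\Phi^\circ(\gamma+\cdot)-\Phi^\circ(\gamma)$. The system with $\Phi^\circ$ is globally exponentially stable by homogeneity, and $\Psi-\Phi^\circ$ is bounded. So the limit solution is bounded, by Lemma 1(a). Multiplied by a small $r>0$, it is a solution of $f_{c+r\gamma}$.

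In each case the limit solution tends to zero, a contradiction. Theorem 1 now applies. ∎

## IV. MIMO Systems and the Bode Diagram

With several nonlinear signals, a transient in one channel can dominate the slow motion in another. The equilibrium $x_*(v(t))$ is then too crude a reference. We replace it by the exact response of a suitable linear mode.

### A. Selecting a Linear Mode

Let the system be frozen-stable, with $k=m$ and $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_m)$. Suppose that
$$\beta:=\sup|\Phi-\Phi_\infty|<\infty,$$
where the $i$th component of $\Phi_\infty$ equals $\kappa_i^\pm u_i$ for $\pm u_i\ge0$. Since $\Phi(r\,\cdot)/r\to\Phi_\infty$ as $r\to\infty$, the loop with $\Phi_\infty$ is frozen-stable with the same constants.

For $\sigma\in\{\pm1\}^m$, put
$$\Lambda_\sigma=\operatorname{diag}(\kappa_i^{\sigma_i}),\qquad J_\sigma=A+B\Lambda_\sigma C\in\mathcal J .$$
Let $x^\sigma$ be the periodic solution of (3) with $\Phi$ replaced by $\Lambda_\sigma$, and let $g^\sigma:=Cx^\sigma+v$. If $v\in\mathcal B_\omega$, then $g^\sigma\in\mathcal B_\omega$.

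Call $\sigma$ *consistent* at time $t$ if $\operatorname{sgn}g_i^\sigma(t)=\sigma_i$ for all $i$. While $\sigma$ is consistent, $\xi:=x-x^\sigma$ satisfies
$$\dot\xi=A\xi+B\,\Theta_{g^\sigma(t)}(C\xi),\qquad\Theta_g(u):=\Phi(g+u)-\Phi_\infty(g).\tag{9}$$

**Lemma 4.** There are $\omega_1,c_1>0$ with the following property. Let $v\in\mathcal B_\omega$ with $\omega\le\omega_1$, and put $\ell=c_1/\omega$. For every $t$ outside a periodic set $E_1$ of density at most $d_0/2$, exactly one $\sigma$ is consistent at $t$, and it is consistent throughout $[t-\ell,t]$. If such a $t$ is large enough, uniformly over bounded sets of initial states, then
$$|x(s)-x^\sigma(s)|\lesssim e^{-\mu\ell/2}(1+\|v\|_\infty)+\beta\qquad\text{for }s\in[t-\ell/2,t].\tag{10}$$

*Proof.* Apply Lemma 2 to the $m2^m$ signals $g_i^\sigma$, with $\alpha=34\,m2^m\omega/d_0$. Let $E_1$ be the union of the exceptional sets, and fix $t\notin E_1$.

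*Step 1: a consistent mode exists.* Let $\sigma\ne\sigma'$ differ exactly on the index set $S$, and put $\Delta=\Lambda_{\sigma'}-\Lambda_\sigma$. Subtracting the two linear equations shows that $g_S^\sigma$ is the steady-state response of $H$ to $g_S^{\sigma'}$. Here $H(s)$ is the $S\times S$ block of
$$I-C(sI-J_\sigma)^{-1}B\Delta .$$
The principal minor of $H(0)$ on $S'\subset S$ equals $\det J_{\sigma''}/\det J_\sigma$, where $\sigma''$ is $\sigma$ flipped on $S'$. Both matrices are Hurwitz, so this ratio is positive.

If all principal minors of a matrix $H_0$ are positive, then every $u\ne0$ has an index with $u_i(H_0u)_i>0$ [17]. By compactness, $|u|^2\lesssim\max_iu_i(H(0)u)_i$. By (7),
$$|g_S^\sigma(t)-H(0)g_S^{\sigma'}(t)|\lesssim\alpha|g_S^{\sigma'}(t)| .$$
Take $\omega_1$ small. Then either both vectors $g_S^\sigma(t)$ and $g_S^{\sigma'}(t)$ vanish, or $g_i^\sigma(t)g_i^{\sigma'}(t)>0$ for some $i\in S$. In both cases, $\operatorname{sgn}g_i^\sigma(t)=\operatorname{sgn}g_i^{\sigma'}(t)$ for some $i\in S$.

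It follows that $\sigma\mapsto(\sigma_i\operatorname{sgn}g_i^\sigma(t))_i$ is injective on $\{\pm1\}^m$, and hence bijective. The preimage of $(1,\dots,1)$ is the unique consistent mode.

*Step 2: it attracts.* Write $g=g^\sigma$, and let $\ell=\eta/\alpha$ with $\eta\le1/12$. By (5),
$$|g_i(s)-g_i(t)|\le6\eta|g_i(t)|\quad\text{for }s\in[t-\ell,t].$$
Thus the signs do not change on this interval.

Compare the increments $\Phi_\infty(g(s)+u)-\Phi_\infty(g(s))$ and $\Phi_\infty(g(t)+u)-\Phi_\infty(g(t))$. Their $i$th components agree if $|u_i|\le|g_i(t)|/2$. Otherwise they differ by $\lesssim\eta|g_i(t)|\lesssim\eta|u_i|$. Hence (9) is the system $f_{g(t)}$ for $\Phi_\infty$, with a perturbation $|d|\lesssim\eta|\xi|+\beta$.

Fix $\eta$ small enough for Lemma 1(a). That lemma, applied to (3) with $c=0$, also gives $|\xi(t-\ell)|\lesssim1+\|v\|_\infty$ for large $t$. This proves (10). ∎

The counting argument in Step 1 comes from unique sink orientations of cubes [18]. A related algebraic selection of modes is used for complementarity systems in [19].

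### B. Entrainment with Several Nonlinearities

We say that $\phi_i\in C^1$ *has asymptotes* if, as $u\to\pm\infty$, $\phi_i'(u)\to\kappa_i^\pm$ and $\phi_i(u)-\kappa_i^\pm u$ has a finite limit. The asymptotes are *parallel* if $\kappa_i^+=\kappa_i^-$. They are parallel for $\tanh u$ and $u-\tanh u$, but not for the softplus function.

**Theorem 2.** Let (2) be frozen-stable with diagonal $\Phi$. In each case below, there are $\omega_\star,c_\star>0$ such that the stated entrainment holds at rate $\lambda/2$ for all $\omega\le\omega_\star$.

(i) If every $\phi_i$ is $C^1$ with parallel asymptotes, the system entrains to every $w\in\mathcal B_\omega$.

(ii) If every $\phi_i$ is $C^1$ with asymptotes, it entrains to every $w\in\mathcal B_\omega$ with $\|w\|_\infty\le e^{c_\star/\omega}$.

(iii) If $\Phi=\Phi_\infty$, $a>0$, and $v\in\mathcal B_\omega$ has $\|v\|_\infty\le a$, then (3) entrains to $v+b$ for all biases $b\in[-a,a]^m$ outside a set of relative measure at most $e^{-c_\star/\omega}$.

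*Proof.* We treat (i) and (ii) together. In case (ii), take $c_\star=\mu c_1/2$. Then (10) gives $|\xi|\le R_0$ on $[t-\ell/2,t]$ for large $t\notin E_1$, where $R_0$ depends only on the system.

In case (i), all modes coincide and (9) holds at all times. It is a bounded perturbation of a stable linear system. So $|\xi|\le R_0$ eventually, whatever the amplitude, and we take $E_1=\emptyset$.

The map $g\mapsto\Theta_g\in C^1(\{|u|\le|C|R_0\})$ extends continuously to $[-\infty,\infty]^m$. Given $\eta>0$, we can therefore divide $\mathbb R$ into finitely many intervals such that $\Theta_g$ varies by at most $\eta$ in this norm on each product box $Q$. We include $0$ among the end points and assign each end point to the interval on its right.

Pick $g_Q\in Q$. With $g^\sigma$ replaced by $g_Q$, equation (9) is a translate of (3) with constant input. Let $\xi_Q$ be its equilibrium, and put
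$$J_Q:=A+B\Phi'(g_Q+C\xi_Q)C\in\mathcal J .$$
Suppose that on $[t-t_1,t]$ equation (9) holds, $g^\sigma\in Q$, and $|\xi|\le R_0$. If $t_1$ is large enough, depending on the partition, Lemma 1(a) gives $|\xi(t)-\xi_Q|\lesssim\eta$. Since $\Phi'$ is uniformly continuous, we can fix $\eta$, and then $t_1$, so that any two such solutions satisfy $|\dot\delta-J_Q\delta|\le\epsilon_0|\delta|$ at time $t$.

Call $t$ a *crossing* if a nonconstant $g_i^\sigma$ meets an end point of the partition at time $t$. By (1), there are $\lesssim\omega T$ crossings per period. Between crossings, all boxes and signs are fixed. On such an interval, let $J(t)=J_Q$ if there is a unique consistent $\sigma$ and $g^\sigma\in Q$. Otherwise, let $J(t)$ be any fixed element of $\mathcal J$.

Let $E$ consist of $E_1$ and all times at most $t_1$ after a crossing. For small $\omega$ we have $\ell/2\ge t_1$ and $\operatorname{dens}E\le d_0$, and Lemma 3 applies.

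For (iii), homogeneity allows us to take $a=1$. Apply Lemma 4 to $v+b$. Since $\beta=0$, estimate (10) gives $|C\xi(t)|\le r$ for large $t\notin E_1$, where $r\lesssim e^{-\mu\ell/2}$. If also $|g_i^\sigma(t)|>r$ for all $i$ and $\sigma$, then $\dot\delta=J_\sigma\delta$ for the consistent mode.

The bias adds $(I-G(0)\Lambda_\sigma)^{-1}b$ to $g^\sigma$, and this matrix has no zero row. So, for each $t$, the biases for which some $|g_i^\sigma(t)|\le r$ have relative measure $\lesssim r$. By Fubini's theorem and Markov's inequality, such times have density at most $d_0/2$, except for a set of biases of relative measure $\lesssim r$. For the other biases, Lemma 3 applies with $J$ following the consistent mode. Any $c_\star<\mu c_1/2$ works for small $\omega$. ∎

### C. The Low-Frequency Bode Diagram

Let $\underline\gamma_\omega$ be the subharmonic gain of [1]. It is the supremum of $\|\tilde z\|_{\rm RMS}/\|w\|_{\rm RMS}$ over nonzero subharmonic inputs, where $\tilde z$ is the steady-state output. Let $h(w)$ be the equilibrium output for a constant input $w$, and put $\gamma_0:=\sup_{w\ne0}|h(w)|/|w|$.

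**Corollary 2.** Under the assumptions of Theorem 1 or Theorem 2(i), the sinusoidal and subharmonic gains are well defined for $\omega\le\omega_\star$, and
$$0\le\underline\gamma_\omega-\gamma_0\lesssim\omega .$$

*Proof.* The steady states exist by those theorems. Estimate (4) also holds for (2), with $w$ in place of $v$. Apply it to the periodic solution and use $\|w(\cdot-s)-w\|_{\rm RMS}\le\omega s\|w\|_{\rm RMS}$. This gives
$$\|\tilde z-h(w)\|_{\rm RMS}\lesssim\omega\|w\|_{\rm RMS},\tag{11}$$
which proves the upper bound.

For the lower bound, fix $w_0\ne0$. Take a $2\pi$-periodic function equal to $w_0$ on a fraction $\theta$ of the period and to $-\theta w_0/(1-\theta)$ elsewhere. Approximate it in RMS norm by a zero-mean trigonometric polynomial $p$. For large $M$, the input $p(\omega t/M)$ is subharmonic, and its bandwidth tends to zero as $M\to\infty$. Since $h$ is Lipschitz, (11) gives $\underline\gamma_\omega\ge\sqrt{1-\theta}\,|h(w_0)|/|w_0|$. Now let $\theta\to0$. ∎

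In particular, if integral action makes $h=0$, then $\underline\gamma_\omega=O(\omega)$. The proofs of the sinusoidal and subharmonic bounds in [1] use the steady state only for inputs in the respective space. For the systems of Corollary 2, those bounds are therefore valid up to $\omega_\star$ without a convergence test.

## V. Examples: Limits of Entrainment

The examples use oscillators $\ddot y+2\nu\dot y+g(y)=0$, where $\nu>0$, $g(0)=0$, and the slope of $g$ lies in a fixed compact subset of $(0,\infty)$. These are uniformly exponentially stable, because
$$U=\tfrac12(\dot y+\nu y)^2+\tfrac12\nu^2y^2+\int_0^yg$$
satisfies $\dot U=-\nu\dot y^2-\nu yg(y)$.

### A. Theorem 1 Does Not Come from Incremental Stability

We use a standard form of superoscillation [20].

**Lemma 5.** For every $\omega>0$, the real Schwartz functions with spectrum in $[-\omega,\omega]$ have restrictions that are dense in $L_2[0,\infty)$.

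*Proof.* If $f\in L_2[0,\infty)$ is orthogonal to all of them, its Fourier transform vanishes on $(-\omega,\omega)$. This transform is the boundary value of an $H^2$ function, so $f=0$. ∎

Periodizing these functions shows that $\mathcal B_\omega$ is dense in $L_2[0,t]$ for every $t$. Suppose that $|\delta(t)|\le K'e^{-\lambda't}|\delta(0)|$ holds with fixed constants for all pairs of solutions and all $v\in\mathcal B_\omega$. By density, it then holds for every continuous $v$. Restricting the bandwidth thus does not make incremental exponential stability easier to satisfy.

Now consider
$$\ddot y+0.2\dot y+1.01y+8\max(y+v,0)=0,$$
to which Theorem 1 applies. Let $y^\circ$ be the $\pi$-periodic solution of
$$\ddot y+0.2\dot y+1.01y=-8\max(\sin2t,0),$$
and take $v=\sin2t-y^\circ$. Then $y^\circ$ is a solution with $z_{\rm d}=\sin2t$. Writing the variation of $y$ as $e^{-t/10}\eta$ gives
$$\ddot\eta+\Omega(t)^2\eta=0,\tag{12}$$
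where $\Omega=3$ when $z_{\rm d}>0$, and $\Omega=1$ otherwise.

Over an odd multiple of $\pi/2$ with constant $\Omega\in\{1,3\}$, the transition matrix of (12) is
$$\pm\begin{bmatrix}0&1/\Omega\\-\Omega&0\end{bmatrix}.$$
The product of the two types is diagonal, with entries of modulus $3$ and $1/3$. So $y^\circ$ has a Floquet multiplier of modulus $3e^{-\pi/10}>1$, and the system is not incrementally exponentially stable.

By homogeneity, $v$ can be scaled down without changing this multiplier. In this example a small derivative does not imply entrainment, whereas a small bandwidth does.

### B. Three Nonlinearities

Consider
$$\ddot\rho+2\dot\rho+5\rho=\phi(w),\qquad\ddot y+0.2\dot y+1.01y+4[\phi(\rho+y)-\phi(\rho-y)]=0,\tag{13}$$
so that $z_{\rm d}=(w,\rho+y,\rho-y)$. If $\phi$ has slope in $[0,1]$, every shifted system is a Lipschitz cascade of a stable linear filter and an oscillator of the above type. Hence (13) is frozen-stable, by Lemma 1(a).

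**Theorem 3.** There is a $c_2$ such that, for all large integers $n$, system (13) does not entrain to $w=a\sin(t/n)$ in any of the following cases:

(i) $\phi(u)=\max(u,0)$ and $a>0$;

(ii) $\phi(u)=\min(\max(u,0),1)$ and $0<a\le1$;

(iii) $\phi(u)=\ln(1+e^u)-\ln2$ and $a\ge e^{c_2n}$.

*Proof.* (i) Take $a=1$ and $\omega=1/n$, and let $\rho$ be the periodic solution of the first equation. We first show that $\rho>0$ on $[0,n\pi]$.

Let $\rho_0$ be the zero-state response of $F(s)=1/(s^2+2s+5)$ to $\sin\omega t$. Then
$$\rho_0(t)=|F(j\omega)|\sin(\omega t-\vartheta)+O(\omega e^{-t}),\qquad\vartheta=2\omega/5+o(\omega).$$
Thus $\rho_0\ge\omega/40$ on $[t_0,n\pi]$ for a fixed $t_0$, and
$$(\rho_0,\dot\rho_0)(n\pi)=\omega(2/25,-1/5)+o(\omega).$$
On $[0,t_0]$, $\rho_0$ is the convolution of $\omega\cos\omega t$ with the positive step response of $F$. Hence $\rho_0\ge0$ on $[0,n\pi]$, and $\rho_0/\omega$ is bounded away from zero on $[t_1,n\pi]$ for each fixed $t_1>0$.

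Free motion over time $n\pi$ multiplies the filter state by $e^{-n\pi}$. So $(\rho,\dot\rho)(0)$ is a positive multiple of $(\rho_0,\dot\rho_0)(n\pi)$, of size $O(e^{-n\pi})$. Its free response is positive on a fixed interval $[0,t_1]$, and is dominated by $\rho_0$ afterwards. This proves positivity.

On $[n\pi,2n\pi]$, $\rho$ rings freely, with zeros $\pi/2$ apart, and it is positive at both ends. Counted cyclically, a period therefore has $n$ negative intervals of length $\pi/2$. It has $n-1$ positive intervals of that length, and one of length $(2n+1)\pi/2$.

The pair $(\rho,y)=(\rho,0)$ is a periodic solution. Since $\rho$ has finitely many zeros per period, the period map of the $y$-equation is differentiable at zero. Its linearization is given by (12), with $\Omega=3$ exactly when $\rho>0$. It has a multiplier of modulus $(3e^{-\pi/5})^n>1$.

(ii) The impulse response of $F$ has $L_1$-norm at most $1/2$. The upper limit of the saturation therefore has no effect near this solution, and (i) applies.

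(iii) The periodic filter output is now $\rho_a=a\rho+O(1)$, with $\rho$ as in (i). Since $|\phi'(u)-1_{u>0}|\le e^{-|u|}$, we have
$$|\phi'(\rho_a)-1_{\rho>0}|\lesssim e^{-a|\rho|}.$$
The estimates in (i) give $|\rho(t)|\ge e^{-O(n)}\min\{1,\operatorname{dist}(t,\rho^{-1}(0))\}$. So the variational equations at $y=0$ in (i) and (iii) have coefficients that differ by at most $e^{O(n)}/a$ in $L_1$ over a period. By Gronwall's inequality, their monodromy matrices also differ by at most $e^{O(n)}/a$. For large $c_2$, the trace still has modulus greater than $2$. ∎

Thus Theorem 1 does not extend to $k=3$. In Theorem 2, part (i) needs smoothness, the exponential order in part (ii) is sharp, and the exceptional set in part (iii) can be nonempty.

### C. A Controlled Pendulum

The sine does not have a regulated slope. Consider
$$\ddot y+2\epsilon^2\dot y+y+\epsilon\sin(y+w)=0.\tag{14}$$
This is the tracking error of a pendulum under PD control with acceleration feedforward. It is frozen-stable for $0<\epsilon<1$.

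**Theorem 4.** For every sufficiently small $\epsilon>0$ and every $\omega>0$, there is a zero-mean $w\in\mathcal B_\omega$ to which (14) does not entrain.

*Proof.* Put $x=(y,\dot y)$. Since the sine is bounded, all periodic solutions lie in a compact set $X$ that does not depend on $w$.

*Step 1: a ramp creates a saddle.* For $w=2t$, equation (14) is $\pi$-periodic. At $\epsilon=0$ its time-$\pi$ map is $-I$. For small $\epsilon$ it therefore has a fixed point $x^\circ=O(\epsilon)$. By variation of constants, the derivative there is
$$-I+\frac{\pi\epsilon}4\begin{bmatrix}0&1\\1&0\end{bmatrix}+O(\epsilon^2).$$
Use coordinates $(\xi_1,\xi_2)$ centered at $x^\circ$, along the unit unstable and stable eigenvectors. Let $Q=\{|\xi_1|,|\xi_2|\le r\}$, where $r\le\epsilon$ is small.

If $w$ is close enough to $2t$ in $L_2[i\pi,(i+1)\pi]$, its time-$\pi$ map is $C^1$-close to that of the ramp. It then has two properties:

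- It sends $Q$ into the strip $|\xi_2|<r$, and the sides $\xi_1=\pm r$ into $\mp\xi_1>r$.
- On $Q$, its derivative preserves the cone $|\xi_2|\le|\xi_1|$, and stretches $\xi_1$ in that cone by at least $e^{\pi\epsilon/5}$.

*Step 2: steering across the saddle.* For $\tau\in[-1,1]$, let $x_\tau$ have coordinates $(2r\tau,0)$. With $Y=y/\epsilon$ and $u=\sin(y+w)$, equation (14) reads $\ddot Y+2\epsilon^2\dot Y+Y=-u$.

The targets $x_\tau/\epsilon$ are bounded independently of $\epsilon$. Over a long fixed horizon, and for small $\epsilon$, the minimum-energy control reaches them from rest with $|u|\le1/2$. The input $w=\arcsin u-y$ realizes this control.

Precede it by a long interval with $w=0$, which brings $X$ close to the origin. We obtain an integer $i_1$ and a continuous family $g_\tau\in L_2[0,\infty)$, supported in $[0,i_1\pi]$, with the following property. Under $w=2t+g_\tau$, every solution from $X$ has coordinates within $r/2$ of $(2r\tau,0)$ at time $i_1\pi$.

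Choose $\eta>0$ so that input errors of $L_2$-norm at most $\eta$ keep this distance below $r$ and preserve the properties in Step 1.

*Step 3: band-limited inputs.* By Lemma 5 and piecewise linear interpolation in $\tau$, there are Schwartz functions $h_\tau$ with spectrum in $[-\omega,\omega]$ and $\|h_\tau-g_\tau\|_{L_2[0,\infty)}\le\eta/2$. Let $\chi$ be a real, even Schwartz function with spectrum in $[-\omega,\omega]$ and integral one.

Let $S_T$ be the $T$-periodic sawtooth that equals $2t$ on $[-\sqrt T,T-\sqrt T)$. Define
$$w_{\tau,T}(t)=(\chi*S_T)(t)+\sum_{i\in\mathbb Z}\big[h_\tau(t-iT)-b_{\tau,T}\,\chi(t+\sqrt T-iT)\big],$$
where $b_{\tau,T}=O(T^2)$ makes the mean zero. Then $w_{\tau,T}\in\mathcal B_\omega$. For large $T$, rapid decay gives
$$\|w_{\tau,T}-2t-g_\tau\|_{L_2[0,T-2\sqrt T]}\le\eta\qquad\text{for all }\tau .$$

*Step 4: an unstable multiplier.* Suppose that (14) entrains to all these inputs. Their periodic solutions are then unique and lie in $X$, so they depend continuously on $(\tau,T)$.

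Write the monodromy matrix in polar form as $M=R_\theta P$, where $R_\theta$ is a clockwise rotation and $P$ is positive definite. Lift $\theta$ continuously along the variational flow. Then
$$|\operatorname{tr}M|=|\cos\theta|\operatorname{tr}P\ge|\cos\theta|\,|M|.\tag{15}$$
Solutions of the variational equation rotate at a speed in $[1-2\epsilon,1+2\epsilon]$, and the logarithms of their norms change at rate at most $\epsilon$. In particular, $|\theta-T|\le2\epsilon T+\pi$.

Consider the parameter rectangle $[-1,1]\times[T_0,(1+5\epsilon)T_0]$. For large $T_0$, there is an integer $n$ such that $\theta<n\pi$ on its bottom side and $\theta>n\pi$ on its top side. By planar separation, some path joins the sides $\tau=-1$ and $\tau=1$ with $|\theta-n\pi|\le1$ along it.

Along this path, the periodic state at time $i_1\pi$ crosses $Q$ within the strip $|\xi_2|<r$. Restrict to a subpath on which it lies in $Q$ and joins the two sides. By Step 1, the state at time $(i_1+1)\pi$ crosses $Q$ again. Repeating this gives a parameter for which the state lies in $Q$ at every time $i\pi\in[i_1\pi,T_0-2\sqrt{T_0}]$.

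The rest of the period has length at most $5\epsilon T_0+o(T_0)$. The cone property therefore gives
$$|M|\ge\exp\big((\epsilon/5-5\epsilon^2)T_0-o(T_0)\big).$$
For $\epsilon<1/25$ and large $T_0$, (15) yields $|\operatorname{tr}M|>2$. So $M$ has an eigenvalue outside the closed unit disk, which contradicts entrainment. ∎

The controlled disk in [1] has the same nonlinearity, and its convergence is verified there separately. Theorem 4 shows that, for this nonlinearity, stability under constant inputs cannot replace such a check at any bandwidth.

## VI. Conclusion

For a frozen-stable Lur'e system with one nonlinear signal and a regulated slope, small bandwidth alone guarantees entrainment. The same holds for diagonal $C^1$ nonlinearities with parallel asymptotes. In these cases, ZF multipliers that do not use oddness can establish the existence of the low-frequency nonlinear Bode diagram, as well as bound it.

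Outside these classes the conclusion can fail. Non-parallel asymptotes can limit the amplitude to $e^{\Theta(1/\omega)}$, and three kinks or one sine can destroy entrainment at arbitrarily small bandwidth.

The constants obtained for $\omega_\star$ are conservative. We have not determined the largest class of scalar nonlinearities for which Theorem 1 holds, nor settled the case of exactly two piecewise linear nonlinearities.
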